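# Hazard rates and the approximation threshold of two-stage mean-CVaR covering models with i.i.d. demand factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well two-stage mean-CVaR covering models can be solved in polynomial time when the confidence level β is part of the input. These models have inequality constraints, nonnegative costs and nonnegative right-hand sides. Only the demand is random. It is a nonnegative affine function of i.i.d. nonnegative factors, whose distribution is fixed, can be sampled efficiently, and has an unbounded support, a finite mean and a regular hazard rate.

We give a formula for a constant $\kappa^*$ that depends only on this distribution. For continuous recourse, every approximation ratio above $\kappa^*$ is attained in randomized polynomial time, and no smaller ratio than $\kappa^*$ is attained unless NP ⊆ BPP. The constant equals 1 exactly when the hazard rate tends to zero. It equals $e/(e-1)$ for exponential factors and is infinite when the hazard rate tends to infinity. For mixed-integer recourse, the guarantee holds up to an integrality term that does not depend on β.

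**Keywords** Stochastic programming · Conditional value-at-risk · Mixed-integer recourse · Hazard rate · Hardness of approximation

**Mathematics Subject Classification** 90C11 · 90C15 · 90C59 · 68Q17

## 1 Introduction

Mean-risk models with conditional value-at-risk (CVaR) are meant to protect against rare and expensive outcomes. Their confidence level β is therefore close to one. With integer recourse decisions they are non-convex, and one remedy is to solve a convex approximation instead.

Van Beesten and Romeijnders [25] construct such approximations and bound their errors. The general bounds contain the factor $1/(1-\beta)$. For one-dimensional simple integer recourse, however, they show that the error vanishes as $\beta\uparrow1$ if the hazard rate of the demand tends to zero. This suggests that strong risk aversion is easier to handle under heavy tails.

An error bound settles only part of the matter, since the convex model must still be solved. Here the factor $1/(1-\beta)$ returns, because plain sampling needs that many scenarios to see the tail once. Rare-event methods avoid this factor asymptotically for a fixed instance, but that leaves open the dependence on the size of the instance. We ask which accuracy is attainable in time polynomial in both the model size and $\log(1/(1-\beta))$.

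Our main contribution is an exact answer for covering models driven by i.i.d. demand factors with a regular hazard rate (Assumptions 1 and 2). For continuous recourse, and provided that NP ⊄ BPP, the infimum of the attainable approximation ratios is an explicit constant $\kappa^*$ (Theorem 4). The limit of the hazard rate separates three regimes.

| Limit of the hazard rate | Examples | Threshold |
|---|---|---|
| zero | Pareto, lognormal, Weibull with shape $<1$ | $\kappa^*=1$ |
| positive and finite | exponential, gamma | $1<\kappa^*<\infty$; exponential: $e/(e-1)$ |
| infinite | half-normal, Weibull with shape $>1$ | $\kappa^*=\infty$ |

Within this class, the one-dimensional condition of [25] is thus necessary and sufficient for approximation to every fixed accuracy, with no restriction on the dimension.

One algorithm is optimal in both of the first two regimes. It stratifies scenarios by their largest factor, solves a constant number of linear programs, and scales the best solution. For mixed-integer recourse it loses an extra term that is independent of β. If the rows containing integer variables have demands with densities, this term is controlled by their total variations. The lower bound needs no integer variables, so better convex approximations cannot overcome it.

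Section 2 introduces the model and the constant $\kappa^*$ and discusses related work. Section 3 develops the convex approximation and its error bound. Section 4 proves the matching hardness result, and Sect. 5 concludes. Four technical proofs are deferred to the Appendix.

## 2 Problem formulation and literature review

### 2.1 Problem formulation

We study the problem

$$
G^*:=\inf_{x\in X}G(x),\qquad G(x):=cx+(1-\rho)\,\mathbb E[v(h-Tx)]+\rho\,\mathrm{CVaR}_\beta[v(h-Tx)], \tag{1}
$$

with $X=\{x\in\mathbb R^{n_1}_+\mid Ax\ge b\}$, $\rho\in[0,1]$, $\beta\in(0,1)$, and

$$
v(s):=\min\{qy\mid Wy\ge s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m .
$$

Following [21], $\mathrm{CVaR}_\beta[U]:=\min_\zeta\{\zeta+\frac1{1-\beta}\mathbb E(U-\zeta)^+\}$. If $U\ge0$, the minimum may be restricted to $\zeta\ge0$.

The demand is $h=\mu+H\xi$, where the *factors* $\xi_1,\dots,\xi_d$ are independent copies of a random variable $Z\ge0$. Demands that share a factor are dependent. We write $v_{\rm LP}$, $G_{\rm LP}$ and $G^*_{\rm LP}$ when the integrality restrictions are dropped.

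The distribution of $Z$ is fixed. An instance consists of the rational data $A,b,c,q,T,W,\mu,H,\rho,\beta$, and "polynomial" refers to their binary encoding length. In particular, $1-\beta$ may be exponentially small.

**Assumption 1** The instance is a *covering model*, in the following sense.

(a) The entries of $c,q,b,\mu,H$ are nonnegative, and $X\neq\emptyset$.

(b) $v(s)<\infty$ for all $s\in\mathbb R^m$.

(c) $G_{\rm EV}:=\min_{x\in X}\{cx+v_{\rm LP}(\mathbb Eh-Tx)\}>0$.

The entries of $A$, $T$ and $W$ may have either sign. By (a), $\kappa x\in X$ whenever $x\in X$ and $\kappa\ge1$.

By (a) and (b), $D:=\{\lambda\ge0\mid\lambda W\le q\}$ is a nonempty polytope, and $v_{\rm LP}(s)=\max_{\lambda\in D}\lambda s$. Hence $v_{\rm LP}$ is nonnegative, nondecreasing, convex and positively homogeneous. Jensen's inequality gives

$$
G_{\rm EV}\le cx+v_{\rm LP}(\mathbb Eh-Tx)\le G_{\rm LP}(x)\le G(x),\qquad x\in X. \tag{2}
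$$

Part (c) makes approximation ratios meaningful. If we replace $\mathbb EZ$ by a fixed rational number in $[\mathbb EZ/2,\mathbb EZ]$, we obtain a rational linear program with value in $[G_{\rm EV}/2,G_{\rm EV}]$. Therefore $\log(1/G_{\rm EV})$ is polynomially bounded from above.

### 2.2 Hazard rates and the constant $\kappa^*$

Let $\bar F(t):=\mathbb P\{Z>t\}$ and $R:=-\log\bar F$. For $\ell=0,1,\dots$, put $\tau_\ell:=\min\{t\ge0\mid\bar F(t)\le2^{-\ell}\}$.

**Assumption 2**

(a) $Z\ge 0$ has a density $f$ and a finite mean, and $\bar F(t)>0$ for all $t$.

(b) The hazard rate $r:=f/\bar F$ is *regular*: for some $t_0>0$, the function $r$ is positive and monotone on $[t_0,\infty)$, and $t\,r(t)$ is nondecreasing there.

(c) For $j<\ell$, a draw of $Z$ conditional on $\tau_j<Z\le\tau_\ell$ can be generated to within $2^{-k}$ in time polynomial in $\ell$ and $k$.

The last condition in (b) is a tail version of the increasing generalized failure rate property [17]. Parts (a) and (b) hold for all distributions in the table above, with index greater than one in the Pareto case. Part (c) is used only by the algorithm. We write $r_\infty:=\lim_{t\to\infty}r(t)\in[0,\infty]$, and note that $R(t)/t\to r_\infty$.

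**Definition 1** If $0<r_\infty<\infty$, then $\kappa^*$ is the infimum of all $\kappa\ge1$ such that

$$
\log\mathbb E\exp\big(r_\infty(Z/\kappa-a)^+\big)\le r_\infty\,\mathbb E(Z-a)^+\qquad\text{for all }a\ge0. \tag{3}
$$

We set $\kappa^*:=1$ if $r_\infty=0$, and $\kappa^*:=\infty$ if $r_\infty=\infty$.

Inequality (3) compares two valuations of the shortage beyond a capacity $a$. One is risk-averse and uses the deflated demand $Z/\kappa$. The other is risk-neutral and uses the true demand. The left-hand side is nonincreasing in $\kappa$, so (3) holds for every $\kappa>\kappa^*$.

**Proposition 1** *Under Assumption 2, if $0<r_\infty<\infty$, then $1<\kappa^*<\infty$. If $Z$ is exponential, then $\kappa^*=e/(e-1)$.*

*Proof* See Appendix. □

We will also use two elementary tail estimates.

**Lemma 1** *Let Assumption 2 hold with $r_\infty<\infty$. There are constants $C_1,C_2>0$ and $\alpha>1$ such that*

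(i) *$\bar F(s+t)\ge e^{-C_1}\bar F(s)\bar F(t)^{C_1}$ for $s\ge t_0$ and $t\ge0$;*

(ii) *$\bar F(t)\le C_2t^{-\alpha}$ for $t>0$.*

*Proof* See Appendix. □

### 2.3 Related work

**Convex approximations.** Total variation error bounds for general risk-neutral mixed-integer recourse are due to Romeijnders et al. [22]. They were extended to CVaR in [25], to general random costs in [26], and to law-invariant coherent risk measures in [27]. Kryeziu [16] derives bounds for arbitrary approximations on bounded boxes. These papers control absolute errors and do not need our sign restrictions. They do not give polynomial running times.

**Complexity.** Two-stage linear programs are #P-hard to solve to high accuracy [15]. For a class of risk-neutral models, Shmoys and Swamy [23] give an approximation scheme that is polynomial in the ratio of second-stage to first-stage costs. Charikar et al. [7] obtain such guarantees by sampling, and we borrow their device of repeating the sample and keeping the smallest optimal value. So et al. [24] treat CVaR, with sample sizes that grow polynomially in $1/(1-\beta)$. In the worst-case setting, Feige et al. [13] prove hardness of approximation for covering problems with exponentially many scenarios.

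**Rare events.** Nemirovski and Shapiro [20] combine inflated samples with concentration inequalities to treat very small violation probabilities, at the price of conservatism. Later work develops scenario generation [6], scaling laws [5], constraint scaling [8] and importance sampling [11] for a fixed instance with a vanishing tail probability. Splitting a heavy-tailed event according to its largest coordinate is the idea behind the estimator of Asmussen and Kroese [1].

We are not aware of earlier matching upper and lower bounds on the approximation ratio of (1) for a given factor distribution.

## 3 A convex approximation of polynomial size

Throughout this section, Assumptions 1 and 2 hold, $r_\infty<\infty$, and $\kappa>\kappa^*$ is fixed. Constants may depend on $\kappa$, on a fixed accuracy $\varepsilon$, and on the distribution of $Z$. They do not depend on the instance.

### 3.1 The effect of integrality

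We measure the effect of integrality in two ways:

$$
\Gamma:=\sup_{s\in\mathbb R^m}\{v(s)-v_{\rm LP}(s)\},\qquad
\delta:=\max_{j\le n_2}\sum_{i=1}^m\frac{|W_{ij}|}{\mathbb Eh_i},
$$

where $0/0:=0$. Neither depends on β, and both are zero for continuous recourse. The gap $\Gamma$ is finite and depends only on the second-stage program [4,9].

If $h_i\ge0$ has a density $f_i$ with total variation $|\Delta|f_i$, then $\mathbb Eh_i\ge1/(2\sup f_i)\ge1/|\Delta|f_i$. So if every row that contains an integer variable has such a density, then

$$
\delta\le\max_{j\le n_2}\sum_{i:\,W_{ij}\ne0}|W_{ij}|\,|\Delta|f_i. \tag{4}
$$

**Lemma 2** *For $x\in X$ we have $G(x)\le G_{\rm LP}(x)+\Gamma$. If $\delta<\infty$, then also $G((1+\delta)x)\le(1+\delta)G_{\rm LP}(x)$.*

*Proof* See Appendix. □

*Remark 1* Some integrality term is unavoidable. Take $c=0$, $h=0$, $T=-I$, $W=I$, all-ones vectors $q$ and $b$, a 0–1 matrix $A$, and integer $y$. Then (1) is the set cover problem. △

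### 3.2 Exceedances without a large factor

The only place where $\kappa>\kappa^*$ enters is the following one-dimensional inequality.

**Lemma 3** *There are $\gamma\in(0,\frac12]$ and $t_1\ge t_0$ with the following property. Let $\tau\ge t_1$, $\theta:=(1+2\gamma)R(\tau)/\tau$ and $Y:=\min\{Z,\tau\}$. Then every nondecreasing, convex, 1-Lipschitz function $\varphi:\mathbb R_+\to\mathbb R$ satisfies*

$$
\log\mathbb E\,e^{\theta\varphi(Y/\kappa)}\le\theta\,\mathbb E\varphi(Y)+\bar F(\tau)^\gamma. \tag{5}
$$

*Proof* See Appendix. □

We call $K\subseteq\mathbb R^d_+$ a *lower set* if it is closed and convex, and $0\le z'\le z\in K$ implies $z'\in K$. We say that $\tau$ is *safe* for $K$ if

$$
\mathbb P\{\xi+\tau e_i\notin K\}\le\omega:=\frac{\gamma}{2d^2},\qquad i=1,\dots,d,
$$

where $e_i$ is the $i$th unit vector.

The next result concerns a set $K$ that usually absorbs one jump of size $\tau$. It shows that smaller factors, acting together, push $\xi/\kappa$ out of $K$ far less often than one such jump occurs. The proof combines truncation as in [19] with a coordinatewise induction in the spirit of [18].

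**Proposition 2** *Let $K$ be a lower set. If $\tau\ge t_1$ is safe for $K$ and $d\bar F(\tau)^\gamma\le1$, then*

$$
\mathbb P\{\xi/\kappa\notin K,\ \|\xi\|_\infty\le\tau\}\le e\,\bar F(\tau)^{1+\gamma}.
$$

*Proof* The set $K_0:=\{g\ge0\mid g+\tau e_i\in K\text{ for all }i\}$ is a lower set contained in $K$. It satisfies $\mathbb P\{\xi\notin K_0\}\le\gamma/(2d)$, so it is nonempty. Define

$$
\psi(z):=\inf_{g\in K_0}\|(z-g)^+\|_1 .
$$

This function is convex, nondecreasing, and 1-Lipschitz in each coordinate.

If $\psi(z)<\tau$, then $z\le g+w$ for some $g\in K_0$ and $w\ge0$ with $\|w\|_1<\tau$. The point $g+w$ is a convex combination of $g$ and the points $g+\tau e_i$, so $z\in K$. Thus $\psi\ge\tau$ on $\mathbb R^d_+\setminus K$.

Let $Y=(Y_1,\dots,Y_d)$ with $Y_i:=\min\{\xi_i,\tau\}$. We have $\psi(Y)=0$ if $\xi\in K_0$, and $\psi(Y)\le d\tau$ always. Hence $\mathbb E\psi(Y)\le\gamma\tau/2$.

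Put $\psi_j(z_1,\dots,z_j):=\mathbb E\,\psi(z_1,\dots,z_j,Y_{j+1},\dots,Y_d)$. Lemma 3 applies to $\psi_j$ as a function of its last argument, and yields

$$
\mathbb E\,e^{\theta\psi_j(Y_1/\kappa,\dots,Y_j/\kappa)}\le e^{1/d}\,\mathbb E\,e^{\theta\psi_{j-1}(Y_1/\kappa,\dots,Y_{j-1}/\kappa)}.
$$

Iterating gives $\mathbb E\,e^{\theta\psi(Y/\kappa)}\le e^{1+\theta\gamma\tau/2}$. By Markov's inequality,

$$
\mathbb P\{\psi(Y/\kappa)\ge\tau\}\le e\,\bar F(\tau)^{(1+2\gamma)(1-\gamma/2)}\le e\,\bar F(\tau)^{1+\gamma}.
$$

Since $Y=\xi$ when $\|\xi\|_\infty\le\tau$, the claim follows. □

### 3.3 Construction of the convex approximation

A factor has *level* $\ell\ge1$ if it lies in $(\tau_{\ell-1},\tau_\ell]$, which happens with probability $2^{-\ell}$. Let $S_{i\ell}$ be the event that the highest level among the factors is $\ell$, and that $i$ is the first index attaining it. These *strata* form a partition, with probabilities

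$$
p_{i\ell}=2^{-\ell}(1-2^{1-\ell})^{i-1}(1-2^{-\ell})^{d-i}\qquad(0^0:=1).
$$

Strata of probability zero are ignored. Conditional on a stratum the factors remain independent, and they can be sampled by Assumption 2(c).

Write $V(z,x):=v_{\rm LP}(\mu+Hz-Tx)$ and

$$
\Phi(x,\zeta):=cx+\rho\zeta+\mathbb E\Big[(1-\rho)V(\xi,x)+\frac{\rho}{1-\beta}\big(V(\xi,x)-\zeta\big)^+\Big],
$$

so that $G_{\rm LP}(x)=\min_{\zeta\ge0}\Phi(x,\zeta)$.

**Definition 2** Given integers $L$ and $N$, draw $N$ independent scenarios from each stratum $S_{i\ell}$ with $\ell\le L$, and give each of them weight $p_{i\ell}/N$. Let $\hat{\mathbb P}$ be the resulting measure, which has mass at most one, and let $\hat{\mathbb E}$ denote integration with respect to it. Let $\hat\Phi$ be $\Phi$ with $\hat{\mathbb E}$ in place of $\mathbb E$. The *stratified approximation* is

$$
\hat G(x):=\min_{\zeta\ge0}\hat\Phi(x,\zeta).
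$$

Minimizing $\hat G$ over $X$ is a linear program with at most $dLN$ scenarios.

We next show that additive accuracy within each stratum gives a multiplicative bound overall. Fix $\varepsilon\in(0,\frac18]$ and put $\sigma:=e^{-C_1}(\omega/2)^{1+C_1}$. Let $\ell_0\ge1$ be the smallest integer with

$$
\tau_{\ell_0}\ge t_1\qquad\text{and}\qquad 2e\,2^{-\gamma\ell_0}\le\varepsilon\sigma,
$$

and set $\varepsilon_1:=\varepsilon\sigma2^{-\ell_0}/d$. Then $1/\varepsilon_1$ is bounded by a polynomial in $d$. Since $\sigma\le1/d$, we also have $d\,2^{-\gamma\ell}\le1$ for all $\ell\ge\ell_0$.

**Proposition 3** *Let $K$ be a lower set. Suppose that, in every sampled stratum, the fraction of scenarios outside $K$ is within $\varepsilon_1$ of $\mathbb P\{\xi\notin K\mid S_{i\ell}\}$. Then*

$$
(1-\varepsilon)\,\mathbb P\{\xi/\kappa\notin K\}\le(1+\varepsilon)\big(\hat{\mathbb P}\{\xi\notin K\}+d2^{-L}\big). \tag{6}
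$$

*Proof* Let $\pi_\ell:=\mathbb P\{\xi\notin K,\ \|\xi\|_\infty>\tau_\ell\}$. The strata of level greater than $\ell$ have total probability at most $d2^{-\ell}$. Summing over them gives

$$
\hat{\mathbb P}\{\xi\notin K\}+d2^{-L}\ge\pi_\ell-\varepsilon_1d2^{-\ell},\qquad\ell\ge0 .
$$

It therefore suffices to find an $\ell$ with

$$
\varepsilon_1d2^{-\ell}\le\varepsilon\pi_\ell\qquad\text{and}\qquad\mathbb P\{\xi/\kappa\notin K\}\le(1+\varepsilon)\pi_\ell. \tag{7}
$$

We first show that

$$
\pi_\ell\ge\sigma2^{-\ell}\qquad\text{if $\ell\ge\ell_0$ and $\tau_\ell$ is not safe.} \tag{8}
$$

Choose $i$ with $\mathbb P\{\xi+\tau_\ell e_i\notin K\}>\omega$, and choose $t$ with $\bar F(t)=\omega/2$. With probability at least $\omega/2$, both $\xi+\tau_\ell e_i\notin K$ and $\xi_i\le t$. So with at least this probability, the other $d-1$ factors are such that any $i$th coordinate above $\tau_\ell+t$ gives a point outside $K$. By independence, $\pi_\ell\ge(\omega/2)\bar F(\tau_\ell+t)$, and Lemma 1(i) gives (8).

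We now distinguish three cases. Recall that $\xi/\kappa\notin K$ implies $\xi\notin K$.

First, suppose that $\tau_{\ell_0}$ is not safe. Then $\mathbb P\{\xi\notin K\}=\pi_0\ge\sigma2^{-\ell_0}$, and (7) holds with $\ell=0$.

Second, suppose that $\tau_\ell$ is safe and $\tau_{\ell+1}$ is not, for some $\ell\ge\ell_0$. Then $\pi_\ell\ge\pi_{\ell+1}\ge\sigma2^{-\ell-1}$, which gives the first inequality in (7). Proposition 2 gives the second:

$$
\mathbb P\{\xi/\kappa\notin K\}\le\pi_\ell+e\,2^{-\ell-\gamma\ell_0}\le\pi_\ell+\varepsilon\sigma2^{-\ell-1}\le(1+\varepsilon)\pi_\ell .
$$

Third, suppose that every $\tau_\ell$ with $\ell\ge\ell_0$ is safe. Letting $\ell\to\infty$ in Proposition 2 shows that the left-hand side of (6) is zero. □

### 3.4 Error bound and performance guarantee

**Theorem 1** *Let Assumptions 1 and 2 hold with $r_\infty<\infty$, and fix $\kappa>\kappa^*$ and $\varepsilon\in(0,\frac18]$. There are polynomially bounded $L$ and $N$ such that*

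(i) *$\mathbb E[\hat G(x)]\le G_{\rm LP}(x)$ for every $x\in X$;*

(ii) *with probability at least $1-\varepsilon^2$,*

$$
G_{\rm LP}(\kappa x)\le\kappa\big((1+4\varepsilon)\hat G(x)+\varepsilon G_{\rm EV}\big)\qquad\text{for all }x\in X .
$$

*Proof* The mean of the random measure $\hat{\mathbb P}$ is the law of $\xi$ restricted to the sampled strata. The integrand in $\Phi$ is nonnegative, so $\mathbb E[\hat\Phi]\le\Phi$. This proves (i).

*Choice of $L$.* Let $\bar\lambda:=\max\{1,\max_{\lambda\in D}\|\lambda H\|_1\}$. Then $V(\cdot,x)$ is $\bar\lambda$-Lipschitz in the maximum norm, and $\log\bar\lambda$ is polynomially bounded. Put $\chi:=2d2^{-L}/\varepsilon$. By Lemma 1(ii),

$$
\int_0^\infty\min\{\chi,d\bar F(u)\}\,du=O\big(d\chi^{1-1/\alpha}\big).
$$

Hence a polynomially bounded $L$ ensures that $\chi<1$ and

$$
\bar\lambda\int_0^\infty\min\{\chi,d\bar F(u)\}\,du\le\varepsilon(1-\beta)G_{\rm EV}. \tag{9}
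$$

*Choice of $N$.* The sets $K_{x,t}:=\{z\ge0\mid V(z,x)\le t\}$ are lower sets. The polytope $D$ has at most $2^{m+n}$ vertices, where $n:=n_2+n_3$. So which of $N$ given points lie in $K_{x,t}$ is determined by the signs of at most $N2^{m+n}$ affine functions of $(x,t)$. There are at most

$$
\mathcal S:=(N2^{m+n+1}+1)^{n_1+1}
$$

such sign patterns.

By the Vapnik–Chervonenkis inequality [12, Theorem 12.5], the probability that in a given stratum some $K_{x,t}$ has a frequency error above $\varepsilon_1$ is at most $8\mathcal S e^{-N\varepsilon_1^2/32}$. There are at most $dL$ sampled strata. Thus, for a polynomially bounded $N$, inequality (6) holds for all $K_{x,t}$ simultaneously with probability at least $1-\varepsilon^2$. Assume from now on that it does.

*Integration over $t$.* Fix $x\in X$, and write

$$
P(t):=\mathbb P\{V(\xi/\kappa,x)>t\},\qquad \hat P(t):=\hat{\mathbb P}\{V(\xi,x)>t\}.
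$$

By (6), $(1-\varepsilon)P(t)\le(1+\varepsilon)\hat P(t)+\varepsilon\chi$.

If $P(t)>\chi$, it follows that $P(t)\le\frac{1+\varepsilon}{1-2\varepsilon}\hat P(t)\le(1+4\varepsilon)\hat P(t)$. If $P(t)\le\chi<1$, then $t\ge V(0,x)$ and

$$
P(t)\le\min\big\{\chi,\ d\bar F\big((t-V(0,x))/\bar\lambda\big)\big\}.
$$

Integrating over $t\ge\zeta$ and using (9), we obtain for all $\zeta\ge0$

$$
\mathbb E\big(V(\xi/\kappa,x)-\zeta\big)^+\le(1+4\varepsilon)\,\hat{\mathbb E}\big(V(\xi,x)-\zeta\big)^++\varepsilon(1-\beta)G_{\rm EV}. \tag{10}
$$

Since $\mu\ge0$, monotonicity and homogeneity give $V(\xi,\kappa x)\le\kappa V(\xi/\kappa,x)$. Applying (10) at $0$ and at $\zeta$ now yields

$$
\Phi(\kappa x,\kappa\zeta)\le\kappa\big((1+4\varepsilon)\hat\Phi(x,\zeta)+\varepsilon G_{\rm EV}\big).
$$

Minimizing over $\zeta\ge0$ proves (ii). □

The confidence level enters the sample size only through the number of levels $L$, which grows like $\log(1/(1-\beta))$.

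**Theorem 2** *Let Assumption 2 hold with $r_\infty<\infty$, and fix $\kappa>\kappa^*$. There is a randomized polynomial-time algorithm that, for every instance satisfying Assumption 1, returns a point $\hat x\in X$ with the following property. With probability at least $3/4$,*

$$
G(\hat x)\le\kappa G^*+\Gamma,\qquad\text{and}\qquad G\big((1+\delta)\hat x\big)\le\kappa(1+\delta)G^*\ \text{ if }\delta<\infty. \tag{11}
$$

*Proof* Choose rational numbers $\kappa_1\in(\kappa^*,\kappa)$ and $\varepsilon\in(0,\frac1{32}]$ with

$$
\kappa_1\big((1+4\varepsilon)(1+3\varepsilon)+\varepsilon\big)\le\kappa .
$$

Build $\lceil3/\varepsilon\rceil$ independent stratified approximations, with $L$ and $N$ as in Theorem 1 for $\kappa_1$ and $\varepsilon$. All of them satisfy part (ii) with probability at least $7/8$.

By part (i) and Markov's inequality, each has a minimum over $X$ exceeding $(1+\varepsilon)G^*_{\rm LP}$ with probability at most $1/(1+\varepsilon)$. The probability that this happens to all of them is at most $1/8$.

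We compute the scenarios to polynomially many bits. By the Lipschitz bound, this can be done so that each $\hat G$ changes by at most $\varepsilon G_{\rm EV}$, uniformly in $x$. Solve the resulting linear programs, take a minimizer $x'$ of the one with the smallest value, and return $\hat x:=\kappa_1x'$.

With probability at least $3/4$, the selected approximation satisfies both (ii) and $\hat G(x')\le(1+3\varepsilon)G^*_{\rm LP}$. In that case $G_{\rm LP}(\hat x)\le\kappa G^*_{\rm LP}\le\kappa G^*$ by (2), and Lemma 2 gives (11). □

By (4), the ratio $\kappa(1+\delta)$ tends to $\kappa$ as the total variations tend to zero. The convergence is uniform in β and in the costs. It is also uniform in the size of the model if the integer columns of $W$ have bounded $\ell_1$-norm.

## 4 Hardness of approximation

The algorithm relies on tail events caused by one large factor. A tail event can also arise when a large group of factors is moderately high at the same time. We now hide such a group in an instance of an NP-hard problem. Whenever (3) fails, the group affects the optimal decision by more than a factor $\kappa$.

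### 4.1 Two tools

The first tool is a theorem of Guruswami and Lee [14].

**Proposition 4** ([14]) *Fix integers $Q,k\ge2$ and $\varepsilon>0$. Given a hypergraph $(\mathcal V,\mathcal E)$ whose edges have $Qk$ vertices each, it is NP-hard to distinguish between the following cases.*

- *YES: the vertices can be colored with $k$ colors so that each color occurs at least $Q-1$ times in every edge.*
- *NO: every set of at least $\varepsilon|\mathcal V|$ vertices contains an edge.*

The second is the lower bound in Cramér's theorem [10, Theorem 2.2.3], in the following form. Let $U_1,U_2,\dots$ be i.i.d., with $\Lambda_U(t):=\log\mathbb Ee^{tU_1}$ finite in a neighborhood of $[0,\theta]$. Put $\bar u:=\Lambda_U'(\theta)$. If $B<\bar u$ and $p>\theta\bar u-\Lambda_U(\theta)$, then

$$
\mathbb P\{U_1+\dots+U_J\ge BJ\}\ge e^{-pJ}\qquad\text{for all large }J. \tag{12}
$$

### 4.2 The reduction

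A *$\kappa$-approximation algorithm* is a randomized polynomial-time algorithm that returns, with probability at least $3/4$, a point $x\in X$ with $G(x)\le\kappa G^*$. The next result does not need Assumption 2.

**Theorem 3** *Let $Z\ge0$, and suppose that $\theta>0$, $\bar\kappa>1$ and $a\ge0$ satisfy $\mathbb Ee^{\theta Z}<\infty$ and*

$$
\log\mathbb E\exp\big(\theta(Z/\bar\kappa-a)^+\big)>\theta\,\mathbb E(Z-a)^+. \tag{13}
$$

*Fix $\kappa\in[1,\bar\kappa)$ and a rational $\rho\in(0,1]$. Unless NP ⊆ BPP, there is no $\kappa$-approximation algorithm for the instances of (1) that satisfy Assumption 1. This holds even with one first-stage variable, continuous recourse, and independent components of $h$.*

*Proof* *Constants.* By continuity we may assume that $a$ is rational. Put

$$
U:=(Z/\bar\kappa-a)^+,\qquad m_a:=\mathbb E(Z-a)^+,\qquad\Lambda(t):=\log\mathbb Ee^{t(Z-a)^+}.
$$

The function $\Lambda_U$ is finite on $(-\infty,\bar\kappa\theta]$. With $\bar u:=\Lambda_U'(\theta)$, convexity and (13) give

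$$
0\le\theta\bar u-\Lambda_U(\theta)<\theta(\bar u-m_a).
$$

We can therefore choose $B>0$ and $p>0$, with $B$ and $p/\log2$ rational, such that (12) holds and $\theta m_a<\theta B-p$.

Let $u_k:=(k+1)/k^2$. Since $\Lambda(0)=0$ and $\Lambda'(0)=m_a$, we have $k\Lambda(\theta u_k)\to\theta m_a$ as $k\to\infty$. Choose $k\ge2$ large, then $\varepsilon>0$ small, and then a large multiple $M$ of $k$, so that

$$
\Theta:=k\Lambda(\theta u_k)+\varepsilon k\Lambda(\theta)+\frac{k\log2}{M}<\theta B-p. \tag{14}
$$

Finally, choose a rational $\kappa_1\in(\kappa,\bar\kappa)$, a number $x_1$, and an integer $\Pi$ with

$$
\theta Bx_1>p+k\log\mathbb Ee^{\theta Z},\qquad\rho\Pi B(\bar\kappa-\kappa_1)>\kappa(x_1+1). \tag{15}
$$

None of these constants depends on the hypergraph below.

*The instance.* Take a hypergraph from Proposition 4 with parameters $Q=k^2$, $k$ and $\varepsilon$. Small hypergraphs can be decided by enumeration, so we assume that $J:=M|\mathcal V|/k$ is large. Set $1-\beta:=2^{-\lceil pJ/\log2\rceil}$, so that

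$$
\tfrac12e^{-pJ}\le1-\beta\le e^{-pJ}.
$$

There are $kJ$ factors $\xi_{ij}$, indexed by $i\in\mathcal V$ and $j=1,\dots,M$. The first stage is $X=\mathbb R_+$ with $c=1$. The second stage minimizes $\Pi y_0$ over nonnegative continuous variables, subject to

$$
\begin{aligned}
w_{ij}&\ge\xi_{ij}-ax, && i\in\mathcal V,\ j\le M,\\
y_i+\sum_{E\in\mathcal E:\,i\in E}y_E-\sum_jw_{ij}&\ge0, && i\in\mathcal V,\\
y_0-\frac1J\Big(\sum_{i\in\mathcal V}y_i+(k^2+k)\sum_{E\in\mathcal E}y_E\Big)&\ge-Bx .
\end{aligned}
$$

Let

$$
\mathcal P:=\Big\{\lambda\in[0,1]^{\mathcal V}\ \Big|\ \sum_{i\in E}\lambda_i\le k^2+k\ \text{ for all }E\in\mathcal E\Big\}.
$$

By LP duality, the second-stage cost equals $\Pi\,(S(\xi,x)/J-Bx)^+$, where

$$
S(\xi,x):=\max_{\lambda\in\mathcal P}\sum_{i\in\mathcal V}\lambda_i\sum_{j=1}^M(\xi_{ij}-ax)^+ .
$$

The instance has polynomial size and satisfies Assumption 1(a) and (b). Its mean value objective is continuous and at least $x$. It is positive at $x=0$, because (13) forces $\mathbb EZ>0$. So (c) holds as well.

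*An upper bound on $G$.* Take $\zeta=0$ in the definition of CVaR and use $t^+\le e^{\theta t}/\theta$. This gives

$$
G(x)\le x+\frac{2\Pi}{\theta J}\,e^{(p-\theta Bx)J}\,\mathbb Ee^{\theta S(\xi,x)}. \tag{16}
$$

Since $S(\xi,x)\le\sum_{i,j}\xi_{ij}$, inequalities (15) and (16) show that $G^*\le G(x_1)\le x_1+1$ for large $J$.

*The NO case.* Let $\lambda\in\mathcal P$. Since $k^3u_k=k^2+k$, the set $I=\{i\mid\lambda_i>u_k\}$ contains no edge. Hence $|I|<\varepsilon|\mathcal V|$, and

$$
S(\xi,1)\le\max_{|I|<\varepsilon|\mathcal V|}\Big\{\sum_{i\in I}\sum_j(\xi_{ij}-a)^++u_k\sum_{i\notin I}\sum_j(\xi_{ij}-a)^+\Big\}.
$$

Bounding the maximum of the exponentials by their sum, we find

$$
\mathbb Ee^{\theta S(\xi,1)}\le2^{|\mathcal V|}\exp\Big(M|\mathcal V|\big(\varepsilon\Lambda(\theta)+\Lambda(\theta u_k)\big)\Big)=e^{\Theta J}.
$$

By (14) and (16), $G(1)\le1+o(1)$ as $J\to\infty$. So for large $J$, every $x$ with $G(x)\le\kappa G^*$ satisfies $x\le G(x)<\kappa_1$.

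*The YES case.* Each color occurs at most $k^3-(k-1)(k^2-1)=k^2+k-1$ times in an edge. The indicator vector of the largest color class therefore lies in $\mathcal P$. This class carries at least $J$ factors. For $x\le\bar\kappa$ it follows that

$$
S(\xi,x)\ge S(\xi,\bar\kappa)\ge\bar\kappa\,(U_1+\dots+U_J),
$$

where the $U_j$ are independent copies of $U$.

By (12), the second-stage cost is at least $\Pi B(\bar\kappa-x)$ with probability at least $1-\beta$. Its CVaR is then at least this amount. For $x\le\kappa_1$, (15) now gives

$$
G(x)\ge\rho\Pi B(\bar\kappa-\kappa_1)>\kappa(x_1+1)\ge\kappa G^* .
$$

So every $x$ with $G(x)\le\kappa G^*$ satisfies $x>\kappa_1$.

Comparing the output of a $\kappa$-approximation algorithm with $\kappa_1$ thus distinguishes the two cases with probability at least $3/4$. By Proposition 4, this implies NP ⊆ BPP. □

The costs in this construction are bounded by a constant, so the hardness does not come from large penalties. Multiplying all demands by a positive constant merely rescales $x$ and $G$. The result therefore persists however dispersed the random demands are.

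### 4.3 The approximation threshold

Combining the two directions gives the main result.

**Theorem 4** *Let $Z$ satisfy Assumption 2, fix a rational $\rho\in(0,1]$, and consider the instances of (1) with continuous recourse that satisfy Assumption 1.*

(i) *For every $\kappa>\kappa^*$ there is a $\kappa$-approximation algorithm. It extends to mixed-integer recourse with the guarantee (11).*

(ii) *For $1\le\kappa<\kappa^*$ there is none, unless NP ⊆ BPP.*

*Consequently, if NP ⊄ BPP, then every ratio above one is attainable if and only if $r_\infty=0$, and some constant ratio is attainable if and only if $r_\infty<\infty$. For exponential factors the threshold is $e/(e-1)$.*

*Proof* Part (i) is Theorem 2. For (ii), choose $\bar\kappa\in(\kappa,\kappa^*)$. Note that $r_\infty>0$, and that $\mathbb Ee^{\theta Z}<\infty$ for all $\theta<r_\infty$.

If $r_\infty<\infty$, then (3) fails at $\bar\kappa$ for some $a$. By monotone convergence, (13) holds for $\theta$ slightly below $r_\infty$.

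If $r_\infty=\infty$, take $a=0$. Since $Z$ is unbounded, $\theta^{-1}\log\mathbb Ee^{\theta Z/\bar\kappa}\to\infty$ as $\theta\to\infty$. So (13) holds for large $\theta$.

In both cases Theorem 3 applies. The remaining statements follow from Proposition 1. □

The reduction also settles the case of bounded factors, which Assumption 2 excludes. There it shows that the scaling argument of Bertsimas and Goyal [3] cannot be improved by any polynomial-time method.

**Corollary 1** *Let $Z\ge0$ be bounded and nonconstant, with a rational mean and a rational essential supremum $\bar z$. For continuous recourse under Assumption 1, with a fixed rational $\rho\in(0,1]$, there is a $(\bar z/\mathbb EZ)$-approximation algorithm. No smaller ratio is attainable unless NP ⊆ BPP. For $Z$ uniform on $[0,1]$, the best ratio is thus 2.*

*Proof* Let $\kappa:=\bar z/\mathbb EZ$, and let $\bar x$ solve the mean value problem. Since $h\le\kappa\,\mathbb Eh$ almost surely, $G(\kappa\bar x)\le\kappa G_{\rm EV}\le\kappa G^*$.

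For $1<\bar\kappa<\kappa$, we have $\theta^{-1}\log\mathbb Ee^{\theta Z/\bar\kappa}\to\bar z/\bar\kappa>\mathbb EZ$ as $\theta\to\infty$. So Theorem 3 applies with $a=0$. □

## 5 Summary and conclusions

For covering models with i.i.d. demand factors, a regular hazard rate and continuous recourse, a single one-dimensional inequality decides which ratios are attainable at all confidence levels. When it holds with some slack, it passes from one factor to arbitrarily many, and scenarios stratified by their largest factor suffice. When it fails, a group of moderately high factors can encode an NP-hard problem. A vanishing hazard rate, identified in [25] as favorable for one-dimensional simple integer recourse, is exactly the case in which no accuracy needs to be given up.

The results have three limitations.

- The degree of the polynomial in Theorem 2 depends on $\kappa$ and on the distribution, and our sample sizes are not meant for practical use.
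- The hard instances use tail probabilities that are exponentially small in the number of factors.
- For mixed-integer recourse, the upper and lower bounds match only up to the terms $\Gamma$ and $\delta$.

It would be interesting to know whether totally unimodular recourse has a smaller threshold. Other open cases are models with random costs or technology matrices, and models with capacities or two-sided penalties, to which our scaling or monotonicity arguments do not apply.

## Appendix: Proofs of Proposition 1 and Lemmas 1–3

**Proof of Proposition 1** Take $a=0$ and let $\kappa\downarrow1$. The left-hand side of (3) increases to $\log\mathbb Ee^{r_\infty Z}$, which exceeds $r_\infty\mathbb EZ$ by the strict Jensen inequality. Hence $\kappa^*>1$.

Since $r\ge r_\infty/2$ eventually, there is a constant $C$ with $\bar F(t+u)\le C\bar F(t)e^{-r_\infty u/2}$ for all $t,u\ge0$. For $\kappa>2$, the inequality $\log s\le s-1$ bounds the left-hand side of (3) by

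$$
r_\infty\int_0^\infty e^{r_\infty u}\,\bar F(\kappa a+\kappa u)\,du\le\frac{2C}{\kappa-2}\,\bar F(a).
$$

The right-hand side of (3) is at least $r_\infty\bar F(a+1)$. The ratio $\bar F(a+1)/\bar F(a)$ is continuous and positive, and it tends to $e^{-r_\infty}$. It is therefore bounded away from zero, and (3) holds for large $\kappa$.

Now let $Z$ be exponential. Condition (3) is invariant under scaling of $Z$, so assume that $r_\infty=1$. With $s=e^{-a}$, it reads

$$
1+\frac{s^\kappa}{\kappa-1}\le e^s,\qquad0<s\le1 .
$$

Taking $s=1$ forces $\kappa\ge e/(e-1)$.

Conversely, let $\kappa=e/(e-1)$. The weights $w_j=1/(j!\,(e-1))$, $j\ge1$, satisfy $\sum_jw_j=1$ and $\sum_jjw_j=\kappa$. Jensen's inequality gives

$$
e^s-1=(e-1)\sum_{j\ge1}w_js^j\ge(e-1)s^\kappa=\frac{s^\kappa}{\kappa-1}.\qquad\square
$$

**Proof of Lemma 1** On $[t_0,\infty)$ the function $r$ is bounded by some $\bar r$. With $C:=\max\{1,r_\infty/r(t_0)\}$, monotonicity gives $r(u')\le Cr(u)$ for $t_0\le u\le u'$. Hence, for $s\ge t_0$,

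$$
R(s+t)-R(s)=\int_0^tr(s+u)\,du\le\bar rt_0+CR(t),
$$

which proves (i).

If $t\,r(t)\le1$ for all $t\ge t_0$, then $\bar F(t)\ge\bar F(t_0)t_0/t$ for these $t$, contradicting $\mathbb EZ<\infty$. So eventually $t\,r(t)\ge\alpha$ for some $\alpha>1$. Integrating $r$ gives (ii). □

**Proof of Lemma 2** The first claim follows from the monotonicity and translation equivariance of CVaR. For the second, we show that

$$
v(s)\le v_{\rm LP}(s+\delta\,\mathbb Eh), \tag{17}
$$

using the rounding method of Beck and Fiala [2].

Start from an optimal solution of the linear program on the right. Let $\mathcal J$ be the set of integer-restricted variables that are currently fractional. Call row $i$ *heavy* if $\sum_{j\in\mathcal J}|W_{ij}|>\delta\,\mathbb Eh_i$.

If $\mathcal J\ne\emptyset$, the definition of $\delta$ shows that fewer than $|\mathcal J|$ rows are heavy. So some nonzero direction supported on $\mathcal J$ leaves all heavy rows unchanged. Orient it so that the cost does not increase, and move until a variable in $\mathcal J$ becomes integer. Repeat until $\mathcal J$ is empty.

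Every variable stays between the floor and the ceiling of its initial value. A row changes only after it has stopped being heavy, and then by at most $\delta\,\mathbb Eh_i$ in total. The final point is thus feasible for $v(s)$, which proves (17).

By (17) and the sublinearity of $v_{\rm LP}$,

$$
v\big(h-(1+\delta)Tx\big)\le v_{\rm LP}(h-Tx)+\delta\,v_{\rm LP}(\mathbb Eh-Tx).
$$

Hence $G((1+\delta)x)\le G_{\rm LP}(x)+\delta\big(cx+v_{\rm LP}(\mathbb Eh-Tx)\big)$, and (2) completes the proof. □

**Proof of Lemma 3** We may assume that $\varphi(0)=0$. Then $\varphi$ is a mixture of the functions $y\mapsto(y-a)^+$ with $a\in[0,\infty]$, where $a=\infty$ gives the zero function. The left-hand side of (5) is convex in $\varphi$ by Hölder's inequality, and the right-hand side is affine. It therefore suffices to treat $\varphi(y)=(y-a)^+$. All thresholds for $\tau$ below are independent of $a$.

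*Case 1: $r_\infty>0$.* Choose $\kappa_1\in(\kappa^*,\kappa)$ and $\gamma\in(0,\frac12]$ with $(1+2\gamma)\kappa_1<\kappa$. For large $\tau$ we have $\theta\kappa_1/\kappa\le r_\infty\le\theta$. Hence $\theta(Y/\kappa-a)^+\le r_\infty(Z/\kappa_1-a)^+$. By (3), the left-hand side of (5) is at most

$$
r_\infty\mathbb E(Z-a)^+\le\theta\,\mathbb E(Y-a)^++r_\infty\mathbb E(Z-\tau)^+ .
$$

For large $\tau$ we have $r\ge r_\infty/2$ on $[\tau,\infty)$, so the last term is at most $2\bar F(\tau)\le\bar F(\tau)^\gamma$.

*Case 2: $r_\infty=0$.* Now $r$ is nonincreasing on $[t_0,\infty)$, and $\kappa>1$. Choose $\eta\in(0,\frac12)$ and $\gamma\in(0,\eta^2)$ with $1+2\gamma\le(1-2\eta)\kappa$. Then

$$
\vartheta:=\theta/\kappa\le(1-2\eta)R(\tau)/\tau,
$$

and $\vartheta\to0$ as $\tau\to\infty$. By $\log s\le s-1$, it suffices to show that

$$
\vartheta\int_{\kappa a}^\tau e^{\vartheta(y-\kappa a)}\bar F(y)\,dy\le\vartheta\kappa\int_a^\tau\bar F(y)\,dy+\bar F(\tau)^\gamma, \tag{18}
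$$

where integrals over empty ranges are zero.

For large $\tau$, define $u\in[t_0,\tau)$ by $R(u)=\eta R(\tau)$. For $y\in[t_0,u]$ we have

$$
r(y)\ge\frac{R(\tau)-R(u)}{\tau-u}\ge(1-\eta)\frac{R(\tau)}\tau,
$$

so $\vartheta\le(1-\eta)r(y)$. Integrating this inequality gives

$$
e^{\vartheta(y-y')}\bar F(y)\le\bar F(y')\,e^{-\eta(R(y)-R(y'))},\qquad t_0\le y'\le y\le u. \tag{19}
$$

Taking $y'=t_0$, we find for large $\tau$ that

$$
e^{\vartheta y}\bar F(y)\le2\bar F(y)^\eta,\qquad t_0\le y\le u. \tag{20}
$$

On $[u,\tau]$ the function $e^{\vartheta y}\bar F(y)$ is log-convex. It is at most $2\bar F(\tau)^{\eta^2}$ at $u$ by (20), and at most $\bar F(\tau)^{2\eta}$ at $\tau$. So for large $\tau$, the range $[u,\tau]$ contributes at most

$$
2\vartheta\tau\,\bar F(\tau)^{\eta^2}\le2R(\tau)\bar F(\tau)^{\eta^2}\le\bar F(\tau)^\gamma
$$

to the left-hand side of (18). It remains to prove, for $\kappa a<u$, that

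$$
I(a):=\int_{\kappa a}^ue^{\vartheta(y-\kappa a)}\bar F(y)\,dy\le\kappa\int_a^\tau\bar F(y)\,dy. \tag{21}
$$

First suppose that $t\,r(t)$ is bounded on $[t_0,\infty)$, say by $C$. Then $(1-\eta)R(\tau)=R(\tau)-R(u)\le C\log(\tau/u)$, so

$$
\vartheta u\le R(\tau)\,e^{-(1-\eta)R(\tau)/C}\to0 .
$$

Eventually $e^{\vartheta u}\le\kappa$, which gives (21).

Otherwise $t\,r(t)\to\infty$. Put $\nu:=\kappa/(\kappa-1)>1$, and choose $a_0\ge t_0$ such that $\eta\,t\,r(t)\ge\nu$ for $t\ge a_0$. If $a\ge a_0$, then (19) with $y'=\kappa a$ gives

$$
I(a)\le\bar F(\kappa a)\int_{\kappa a}^\infty\Big(\frac y{\kappa a}\Big)^{-\nu}dy=\kappa(\kappa-1)a\,\bar F(\kappa a)\le\kappa\int_a^{\kappa a}\bar F(y)\,dy,
$$

which implies (21).

If $a<a_0$, we use instead

$$
I(a)\le\int_a^\tau\bar F(y)\,dy+\int_0^u(e^{\vartheta y}-1)\bar F(y)\,dy .
$$

The function $\bar F^\eta$ is integrable because $\nu>1$. By (20) and dominated convergence, the last integral tends to zero as $\tau\to\infty$. It is thus eventually smaller than

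$$
(\kappa-1)\int_{a_0}^{a_0+1}\bar F(y)\,dy\le(\kappa-1)\int_a^\tau\bar F(y)\,dy,
$$

and (21) follows. □
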